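\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Gt}{\tilde G_{\rm wls}^{*}}
\newcommand{\Gh}{\hat G_{\rm wls}^{*}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of the Non-Asymptotic Error Bound for Weighted
Least-Squares Identification of Markov Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Markov parameters of a linear system, stable or not, can be estimated from
multiple trajectories by weighted least-squares. He, Rojas and Hjalmarsson
bounded the error of this estimator by combining a commutation property of
Toeplitz matrices with two concentration inequalities for random matrices. We
give a short proof of their theorem which needs none of these ingredients. By
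the Gauss--Markov inequality, each entry of the error is conditionally Gaussian,
with a variance controlled by a single chi-square variable. In the single-input
single-output setting of the original proof, a union bound then gives the
theorem with the same constants and the same number of trajectories. A moment
computation in place of the union bound covers any number of inputs and outputs.
In both cases the bound obtained is smaller than the original one by at least a
factor of the trajectory length.
\end{abstract}

\begin{keyword}
Non-asymptotic identification, Markov parameters, weighted least-squares,
Gauss--Markov theorem.
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{Sct1}

Many methods for identifying a state-space model start from an estimate of the
Markov parameters, from which a realization is computed, for instance by the
algorithm of \cite{Ho1966}. Finite sample bounds for this first step carry over
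to the realization \citep{Oymak2019}, and they have therefore received much
attention. If the experiment can be restarted, so that several independent
trajectories are available, such bounds require no stability assumption.

For fully observed systems, \cite{Dean2020} analyze ordinary least-squares (OLS)
based on the last sample of each trajectory, while \cite{Tu2024} and
\cite{Zhou2026} treat OLS based on all samples. For partially observed systems,
\cite{Sun2020} use the last output of each trajectory, and \cite{Zheng2020} use
all outputs. Since the noise within a trajectory is correlated, \cite{He2024}
replace OLS by weighted least-squares (WLS). Their main theorem is an explicit
error bound of order $N^{-1/2}$ for the optimal weighting, where $N$ is the
number of trajectories.

The only proof of that theorem known to us is the original one, which is given
for single-input single-output (SISO) systems and has three layers. First, the
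error is factorized, using that scalar triangular Toeplitz matrices commute.
Second, a Gram matrix and a noise--input cross term are bounded by
Propositions~3.1 and~3.2 of \cite{Zheng2020}. Third, these propositions rest on
two results of random matrix theory, one for the smallest singular value of a
Gaussian matrix and one for the norm of a product of two Gaussian matrices
\citep[Lemmas~2.1 and~2.2]{Dean2020}.

In this paper we replace all three layers by two orthogonal projections. The
first shows that WLS is at least as accurate as an estimator which sees only the
last outputs. The second reduces the variance of that estimator, in any fixed
direction, to a chi-square variable. The proof is self-contained, apart from
textbook properties of the Gaussian and chi-square distributions. It also
applies to multi-input multi-output (MIMO) systems, which \cite{He2024} study by
simulation.

The individual tools are known. The first projection is the Gauss--Markov
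theorem in the form of \cite{Aitken1935}. \cite{He2024} use it to compare the
variances of WLS and OLS, but not to prove their error bound. The second is the
partial regression of \cite{Frisch1933}, and it gives the classical law of a
diagonal entry of an inverse Wishart matrix \citep[Section~3.2]{Muirhead1982}.
Keeping only last samples is the device of \cite{Dean2020} and \cite{Sun2020},
and \cite{Zheng2020} apply it to their Gram matrix. For MIMO systems we average
over random test vectors, an alternative to covering arguments which can be
found in \cite{Liu2025} and \cite{Bahmani2025}. Our contribution is the
observation that the Gauss--Markov theorem reduces the whole WLS error to last
samples, after which no random matrix estimate is needed.

The paper is organized as follows. Section~\ref{Sct2} describes the model and
the data. Section~\ref{Sct3} states the theorem and proves it in its original
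SISO setting. Section~\ref{Sct4} proves it in all dimensions, and
Section~\ref{Sct5} concludes.

Notations: We write $\nrm{\cdot}$ for the spectral norm of a matrix and the
Euclidean norm of a vector, $\otimes$ for the Kronecker product, and $\vect(X)$
for the stacked columns of $X$. The relation $X\preccurlyeq Y$ says that $Y-X$
is positive semi-definite, and $\Var(\cdot\mid U)$ is the covariance given $U$.
The Gaussian distribution is denoted by $\mathcal N$, and the chi-square
distribution with $m$ degrees of freedom by $\chi^2_m$. Logarithms are natural.
Results of other papers are numbered as in their arXiv versions.

\section{Problem Statement} \label{Sct2}

The setting is that of \cite{He2024}. The system is
\begin{subequations} \label{E1}
\begin{align}
x_{t+1} &= Ax_t + Bu_t + Ke_t, \qquad x_0=0,\\
y_t &= Cx_t + Du_t + e_t,
\end{align}
\end{subequations}
where the inputs $u_t\sim\mathcal N(0,\sigma_u^2I_{n_u})$ and the innovations
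$e_t\sim\mathcal N(0,\sigma_e^2I_{n_y})$ are all independent, and
$\sigma_u,\sigma_e>0$. The matrix $A$ is arbitrary. The first $T$ Markov
parameters from the input and from the innovation are
\begin{subequations} \label{E2}
\begin{align}
G &= \begin{bmatrix} D & CB & \cdots & CA^{T-2}B\end{bmatrix},\\
H &= \begin{bmatrix} I & CK & \cdots & CA^{T-2}K\end{bmatrix}.
\end{align}
\end{subequations}
We wish to estimate $G$ from $N$ independent rollouts of length $T$. Each
rollout $i=1,\dots,N$ and time $t=0,\dots,T-1$ contributes the columns
\begin{equation*}
y_t^{(i)},\qquad
\begin{bmatrix} u_t^{(i)}\\ \vdots\\ u_{t-T+1}^{(i)}\end{bmatrix},\qquad
\begin{bmatrix} e_t^{(i)}\\ \vdots\\ e_{t-T+1}^{(i)}\end{bmatrix}
\end{equation*}
to matrices $Y$, $U$ and $E$, respectively. Signals at negative times are zero,
and the columns are ordered by rollout and then by time. Iterating \eqref{E1}
gives
\begin{equation} \label{E3}
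Y = GU + HE,
\end{equation}
where $E$ is independent of $U$. We abbreviate
\begin{equation} \label{E4}
d=n_uT,\qquad m=N-d+1,\qquad \gamma=\frac{\sigma_e}{\sigma_u}\nrm{H},
\end{equation}
and assume that $N\geq d$, as is the case in both theorems below.

Let $Z$ and $V$ be the submatrices of $U$ and $HE$ formed by the $N$ columns
with $t=T-1$. These columns come from different rollouts and involve no negative
times. Hence $Z\in\mathbb R^{d\times N}$ has independent
$\mathcal N(0,\sigma_u^2)$ entries, and $V\in\mathbb R^{n_y\times N}$ has
independent $\mathcal N(0,\sigma_e^2HH^\top)$ columns. In particular, $Z$, and
with it $U$, has full row rank almost surely.

\section{Identifying Markov Parameters} \label{Sct3}

\subsection{Weighted Least-Squares} \label{Sct3.1}

Let $\Psi$ be the block lower-triangular Toeplitz matrix whose first block
column consists of the blocks of $H$. It maps the stacked innovations of a
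rollout to the stacked output noise of that rollout, and it is invertible
because its diagonal blocks equal $I$. Thus $\vect(HE)$ has covariance
$\sigma_e^2I_N\otimes\Psi\Psi^\top$, and the optimal weighting matrix is
$W^*=I_N\otimes(\Psi\Psi^\top)^{-1}$. With $S=(W^*)^{1/2}$, the WLS estimator is
\begin{equation} \label{E5}
\Gh=\arg\min_{X\in\mathbb R^{n_y\times d}}\nrm{S\vect(Y-XU)}^2,
\end{equation}
and its error is $\Gt=\Gh-G$. For SISO systems, \eqref{E5} equals
$YW^*U^\top(UW^*U^\top)^{-1}$, which is the estimator in equation~(18) of
\cite{He2024}.

We first record the Gauss--Markov inequality. Condition on $U$, and let $P$ be
the orthogonal projector onto the subspace of all vectors $S\vect(XU)$. By
\eqref{E3} and \eqref{E5},
\begin{equation*}
S\vect(\Gt U)=P\,S\vect(HE),
\end{equation*}
where $S\vect(HE)\sim\mathcal N(0,\sigma_e^2I)$. As $U$ has full row rank, $\Gt$
is a linear function of this vector, so it is zero-mean Gaussian given $U$.
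Moreover, $P\preccurlyeq I$ implies
\begin{equation} \label{E6}
\begin{split}
&\Var\big(\vect(\Gt U)\mid U\big)=\sigma_e^2S^{-1}PS^{-1}\\
&\qquad\preccurlyeq\sigma_e^2S^{-2}=\Var\big(\vect(HE)\mid U\big).
\end{split}
\end{equation}
The weighting matrix plays no further role.

\subsection{Non-Asymptotic Analysis} \label{Sct3.2}

The following is the main result of \citet[Theorem~2]{He2024}.

\begin{thm} \label{Th1}
Let $0<\delta<1$, and define
\begin{align*}
N_{\rm wls}&=8n_uT+2(n_u+n_y+8)\log(2T/\delta),\\
C_{\rm wls}^{*}&=16\nrm{H}
\sqrt{\frac{T^3+T^2}{2}\,(n_u+n_y)\log\frac{18T}{\delta}}.
\end{align*}
Whenever $N\geq N_{\rm wls}$, the inequality
\begin{equation} \label{E7}
\nrm{\Gt}\leq\frac{\sigma_e}{\sigma_u}\,\frac{C_{\rm wls}^{*}}{\sqrt N}
\end{equation}
holds with probability at least $1-\delta$.
\end{thm}

Our proof rests on one lemma, which is valid in all dimensions.

\begin{lem} \label{Lma1}
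Fix unit vectors $a\in\mathbb R^{n_y}$ and $b\in\mathbb R^d$. There is a
variable $q\sim\chi^2_m$, determined by $U$ and $b$, such that, given $U$, the
scalar $a^\top\Gt b$ is zero-mean Gaussian with variance at most $\gamma^2/q$.
\end{lem}

\begin{pf}
Write $Z=bz^\top+Z_\perp$, where $z=Z^\top b$ and $Z_\perp=(I-bb^\top)Z$. The
vector $z\sim\mathcal N(0,\sigma_u^2I_N)$ is independent of $Z_\perp$, since
they are jointly Gaussian and uncorrelated. Almost surely $Z_\perp$ has rank
$d-1$, so its kernel has dimension $m$. Let $r$ be the orthogonal projection of
$z$ onto this kernel. Conditioning on $Z_\perp$ shows that
$q:=\nrm{r}^2/\sigma_u^2\sim\chi^2_m$. Furthermore, $Zr=bz^\top r=\nrm{r}^2b$,
so the vector $w=r/\nrm{r}^2$ satisfies $Zw=b$.

Now $\Gt Z$ and $V$ are corresponding submatrices of $\Gt U$ and $HE$, and $w$
is fixed given $U$. Hence \eqref{E6} yields
\begin{align*}
\Var(a^\top\Gt b\mid U)&=\Var(a^\top\Gt Zw\mid U)\\
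&\leq\Var(a^\top Vw\mid U)\\
&=\sigma_e^2\nrm{H^\top a}^2\nrm{w}^2\leq\gamma^2/q.
\end{align*}
Gaussianity and the zero mean were shown in Section~\ref{Sct3.1}.
\hfill$\blacksquare$
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{Th1} for SISO systems.}
Put $\ell=\log(2T/\delta)$ and $s=\sqrt{8\ell/N}$. From $N\geq8T+20\ell$ we get
$s\leq1$ and $m\geq N/2$. Let $g$ be any of the $T$ entries of $\Gt$.
Lemma~\ref{Lma1}, the Gaussian tail bound and the moment generating function of
$\chi^2_m$ give
\begin{equation} \label{E8}
\begin{split}
\Pb(|g|>\gamma s)&\leq2\,\Ex\exp(-s^2q/2)=2(1+s^2)^{-m/2}\\
&\leq2\exp(-Ns^2/8)=\delta/T,
\end{split}
\end{equation}
where we used $\log(1+s^2)\geq s^2/2$ for $0\leq s\leq1$. By a union bound over
the entries, with probability at least $1-\delta$,
\begin{equation} \label{E9}
\nrm{\Gt}\leq\gamma s\sqrt T
=\frac{\sigma_e}{\sigma_u}\nrm{H}\sqrt{\frac{8T\log(2T/\delta)}{N}}.
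\end{equation}
This implies \eqref{E7}, since $\nrm{H}\sqrt{8T\ell}\leq C_{\rm wls}^{*}/T$.
\hfill$\blacksquare$

\begin{rem} \label{rem1}
The usual analysis of least-squares first shows that, with high probability, the
input is exciting in all directions at once. This is where the smallest singular
value of a random matrix enters. Here only one direction is considered at a
time, and the expectation in \eqref{E8} accounts for poorly exciting inputs in
closed form. The noise--input cross term is never bounded separately.
\end{rem}

\section{Multiple Inputs and Outputs} \label{Sct4}

For MIMO systems, an entrywise bound would produce the product $n_un_y$ where
Theorem~\ref{Th1} has the sum $n_u+n_y$. We avoid this by applying
Lemma~\ref{Lma1} to random directions. The argument includes the SISO case.

\begin{thm} \label{Th2}
Let $0<\delta<1$ and $p=n_uT+n_y+2\log(1/\delta)$. Whenever $N>p+1$, the
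inequality
\begin{equation} \label{E10}
\nrm{\Gt}\leq4\,\frac{\sigma_e}{\sigma_u}\nrm{H}\sqrt{\frac{p}{N-p-1}}
\end{equation}
holds with probability at least $1-\delta$.
\end{thm}

\begin{pf}
Let $k=\lceil n_y/2+\log(1/\delta)\rceil$, so that
\begin{equation} \label{E11}
n_y\leq2k,\quad d+2k-2\leq p,\quad m-2k\geq N-p-1.
\end{equation}
Write $\mu_n=n(n+2)\cdots(n+2k-2)$. The $\chi^2_n$ distribution has $k$th moment
$\mu_n$ and, for $n>2k$, inverse $k$th moment $1/\mu_{n-2k}$. In particular,
$\mathcal N(0,1)$ has $2k$th moment $\mu_1$.

Draw $a\sim\mathcal N(0,I_{n_y})$ and $b\sim\mathcal N(0,I_d)$ independently of
each other and of the experiment. For a fixed matrix $X$ with leading left
singular vector $v$,
\begin{align*}
\Ex(a^\top Xb)^{2k}&=\mu_1\Ex\nrm{Xb}^{2k}\\
&\geq\mu_1\Ex(v^\top Xb)^{2k}=\mu_1^2\nrm{X}^{2k}.
\end{align*}
We now estimate $\Ex(a^\top\Gt b)^{2k}$ in two ways. Conditioning on $\Gt$, we
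use the inequality above. Conditioning on $a$ and $b$, we use Lemma~\ref{Lma1},
which bounds the conditional moment by
$\mu_1(\gamma\nrm{a}\nrm{b})^{2k}/\mu_{m-2k}$. Therefore,
\begin{equation} \label{E12}
\mu_1^2\,\Ex\nrm{\Gt}^{2k}\leq\Ex(a^\top\Gt b)^{2k}
\leq\gamma^{2k}\,\frac{\mu_1\mu_{n_y}\mu_d}{\mu_{m-2k}}.
\end{equation}
By \eqref{E11}, we have $\mu_d\leq p^k$, $\mu_{m-2k}\geq(N-p-1)^k$ and
\begin{equation*}
\mu_{n_y}\leq\mu_{2k}=2^k\frac{(2k-1)!}{(k-1)!}=2^{2k-1}\mu_1.
\end{equation*}
Inserting these bounds in \eqref{E12} gives
\begin{equation*}
\Ex\nrm{\Gt}^{2k}\leq\left(\frac{4\gamma^2p}{N-p-1}\right)^{k}.
\end{equation*}
By Markov's inequality, \eqref{E10} fails with probability at most
$4^{-k}\leq\delta$. \hfill$\blacksquare$
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{Th1} in all dimensions.}
Put $L=\log(1/\delta)$. Since $\log(2T/\delta)\geq\frac23+L$ and $n_u\geq1$,
\begin{equation*}
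N\geq N_{\rm wls}\geq8d+\tfrac43n_y+12+18L\geq\tfrac43(p+1).
\end{equation*}
Thus $N-p-1\geq N/4$. Since $\log(18T/\delta)\geq1+L$, we also have
$p\leq T(n_u+n_y)\log(18T/\delta)$. Theorem~\ref{Th2} now shows that, with
probability at least $1-\delta$,
\begin{equation} \label{E13}
\nrm{\Gt}\leq8\gamma\sqrt{\frac pN}
\leq\frac{1}{\sqrt{2T(T+1)}}\,\frac{\sigma_e}{\sigma_u}\,
\frac{C_{\rm wls}^{*}}{\sqrt N},
\end{equation}
which implies \eqref{E7}. \hfill$\blacksquare$

\begin{rem} \label{rem2}
\cite{He2024} point out that their bound is not tight in $T$. For a given
$\nrm{H}$, the bound \eqref{E13} lowers the growth from $T^{3/2}\sqrt{\log T}$
to $T^{1/2}$. We do not claim that this is optimal, because Lemma~\ref{Lma1}
ignores what WLS gains from the first $T-1$ outputs of each rollout.
\end{rem}

\section{Conclusion} \label{Sct5}

We have derived the error bound of \cite{He2024} from the Gauss--Markov
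inequality and the distribution of a projected Gaussian vector. The proof uses
neither Toeplitz commutation nor concentration inequalities for random matrices.
It holds for any number of inputs and outputs, and it improves the bound by a
factor of at least $\sqrt{2T(T+1)}$. Like the original theorem, it concerns the
exact optimal weighting matrix. When the weighting is estimated from the same
data, the estimator is no longer linear in the noise, and a separate argument is
required.

\end{document}
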